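# Limits of accuracy for band preconditioners obtained from the least number of gradient differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lukšan, Matonoha and Vlček build a preconditioner with $2k-1$ diagonals from $k$ gradient differences by treating the Hessian matrix as if it were a band matrix. We ask how much of the resulting error can be avoided by any method using $k$ exact Hessian-vector products, for fixed $k\ge2$ and order $n\to\infty$. For deterministic methods, including adaptive ones, the worst-case elementwise error, relative to the distance from band matrices in any unitarily invariant norm, can be made $\pi/2$ times smaller than with equal steps, and no smaller. Steps proportional to the square root of a sine attain this limit. For two fixed directions, the best condition number bound that guarantees a positive definite tridiagonal estimate is $1+(\pi+o(1))/n$. For randomized methods, the optimal mean square magnification of the off-band part is asymptotically $n/(2\pi)$ in the tridiagonal case. For wider bands we determine it within a factor of $1.062$.

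**Keywords:** Truncated Newton method, band preconditioners, numerical differentiation, matrix-vector products, lower bounds.

## 1 Introduction

Suppose that a smooth function $F:R^n\to R$ with gradient $g$ is minimized by the matrix-free truncated Newton method. The Hessian matrix $G$ is then accessible only through the products

$$Gp=\lim_{\varepsilon\to0}\frac{g(x+\varepsilon p)-g(x)}{\varepsilon}.$$

We assume that these products are exact, as gradient differences are for quadratic $F$. All Hessian matrices are symmetric. Let $\mathcal B$ be the space of symmetric matrices whose elements vanish for $|i-j|\ge k$, and let $\Pi G\in\mathcal B$ be the band part of $G$. The number $k\ge2$ is fixed, $n\to\infty$, and the symbols $O$ and $o$ may depend on $k$.

Lukšan, Matonoha and Vlček [7, Theorems 8 and 11] choose steps $\delta_i>0$ and use as directions the columns of the $n\times k$ matrix

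$$V_{ic}=\begin{cases}\delta_i,& i\equiv c \pmod k,\\ 0,&\text{otherwise}\end{cases}\tag{1}$$

(they treat $k=2,3$). Their preconditioner is the matrix $C\in\mathcal B$ with $CV=GV$, and it is used whether or not $G\in\mathcal B$. They prove that the tridiagonal preconditioner with equal steps is positive definite for two classes of pentadiagonal Hessian matrices. This study is continued in [8].

We compare their construction with all others of the same cost. A *method* chooses $k$ directions, each of which may depend on the earlier products, and returns some $C\in\mathcal B$. The computation between the products is not restricted. We consider three questions.

**(Q1)** Let $|||\cdot|||$ be a unitarily invariant norm, scaled so that $|||\mathrm{diag}(1,1,1,1,0,\dots,0)|||=1$. Examples are the spectral norm $\|\cdot\|$ and half of the Frobenius norm $\|\cdot\|_F$. What is the infimum $D(n,k)$ of the numbers $D$ for which some deterministic method satisfies

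$$\max_{|i-j|<k}|C_{ij}-G_{ij}|\le D\min_{B\in\mathcal B}|||G-B|||\quad\text{for all }G\succ0\,?\tag{2}$$

**(Q2)** If the directions are fixed in advance, how large can the condition number of $G$ be before the solution of $CV=GV$ may fail to be positive definite?

**(Q3)** What is the infimum $R(n,k)$ of the numbers $R$ for which some randomized method satisfies

$$\mathsf E\|C-\Pi G\|_F^2\le R\,\|G-\Pi G\|_F^2\quad\text{for all }G\succ0\,?\tag{3}$$

The recurrences in [7] are substitution methods in the sense of Powell and Toint [10]; see also [4], [5], and the related probing techniques in [3], [6]. It is classical that substitution accumulates errors. The closest work on lower bounds known to us is that of Amsel et al. [1], who study criterion (3) for general sparsity patterns. With at most $s$ elements per row and $m\ge s+2$ products they obtain the ratio $s/(m-s-1)$, and they show that order $s/\varepsilon$ products are necessary for a small ratio $\varepsilon$. For our pattern their upper bound needs at least $2k+1$ products. Musco and Ramesh [9] determine the number of products for every pattern up to a logarithmic factor and the dependence on $\varepsilon$. These results do not give the attainable error for exactly $k$ products, which is the least number that determines a matrix in $\mathcal B$. Our contribution is the leading constants in this case and the directions that attain them.

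Section 2 contains an error formula for arbitrary directions and the inequality that produces the number $\pi$. Section 3 answers (Q1) for every $k$ and (Q2) for $k=2$. Section 4 answers (Q3) for $k=2$, and within a factor of $1.062$ for $k\ge3$. Section 5 compares the constants. The standard matrix inequalities used below can be found in [2].

## 2 Band estimates determined by arbitrary directions

Let $V\in R^{n\times k}$ have rows $v_1^T,\dots,v_n^T$. We call $V$ *admissible* if every $k$ consecutive rows are linearly independent. If $V$ is not admissible, there is a vector $y\ne0$ supported on $k$ consecutive indices with $y^TV=0$. Then $yy^T\in\mathcal B$ cannot be distinguished from zero.

If $V$ is admissible, then for every symmetric $G$ there is exactly one $C=C_V(G)\in\mathcal B$ with $CV=GV$. Indeed, $CV=0$ forces the rows of $C$ to vanish one after another. Moreover, $\mathcal B$ has the same dimension $nk-k(k-1)/2$ as the space of matrices $Y$ with $V^TY$ symmetric. The map $C_V$ depends only on the range of $V$, so we may assume $V^TV=I$ when convenient.

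For $a<b$ put $E^{ab}=e_ae_b^T+e_be_a^T$. If $b-a\ge k$, put $T^{ab}=C_V(E^{ab})$. Applying the preceding paragraph to rows $a,\dots,b$ shows that $T^{ab}$ is supported on these rows and columns.

If $\Delta$ is symmetric, $\Delta V=0$, and $W$ is a skew-symmetric matrix of order $k$, then for each $t$

$$\sum_{a\le t<b}\Delta_{ab}\,v_a^TWv_b=\sum_{a\le t}v_a^TW\sum_{b=1}^n\Delta_{ab}v_b=0,\tag{4}$$

because the terms with $a,b\le t$ cancel. We denote by $\mathcal E_t$ the set of pairs $(i,j)$ with $i\le t<j<i+k$.

**Lemma 1** *Let $V$ be admissible, $k\le i<j\le n-k+1$ and $j-i<k$. There is a skew-symmetric matrix $W_{ij}$ such that $v_i^TW_{ij}v_j=1$, $W_{ij}v_s=0$ for $i<s<j$, and*

$$C_V(G)_{ij}=\sum_{a\le t<b}G_{ab}\,v_a^TW_{ij}v_b\qquad\text{for all symmetric }G\text{ and }i\le t<j.\tag{5}$$

**Proof** Fix $t$ with $i\le t<j$. By (4) with $\Delta=E^{ab}-C_V(E^{ab})$, every exterior product $v_a\wedge v_b$ with $a\le t<b$ is a combination of those indexed by $\mathcal E_t$. The vectors on each side of $t$ span $R^k$. Hence the $k(k-1)/2$ products indexed by $\mathcal E_t$ form a basis of $\Lambda^2R^k$. Let $W_{ij}$ be the element of the dual basis corresponding to $(i,j)$. Then (4) with $\Delta=G-C_V(G)$ gives (5).

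Taking $G=E^{ab}$ with $a\le i$ and $b\ge j$ shows that $W_{ij}$ does not depend on $t$. Finally, take $G=E^{as}$ with $a\le i<s<j$ and compare (5) for $t=i$ and $t=s$. This gives $v_a^TW_{ij}v_s=0$ for all $a\le i$, so $W_{ij}v_s=0$. □

The next lemma shows that directions with moderate errors cannot be very degenerate.

**Lemma 2** *Let $V$ be admissible, $V^TV=I$, and let the elements of all matrices $T^{ab}$ be at most $M\ge1$ in absolute value. Then*

$$\sum_{s=t}^{t+k-1}v_sv_s^T\succeq \frac{1}{nkM^2}\,I,\qquad 1\le t\le n-k+1 .$$

**Proof** Rows $a$ and $b$ of the equation $T^{ab}V=E^{ab}V$ express $v_b$ through $v_a,\dots,v_{a+k-1}$, and $v_a$ through $v_{b-k+1},\dots,v_b$. Thus every $v_l$ is a combination of $v_t,\dots,v_{t+k-1}$ with coefficients bounded by $M$. Therefore $(x^Tv_l)^2\le kM^2\sum_{s=t}^{t+k-1}(x^Tv_s)^2$ for all $x$, and it remains to sum over $l$. □

**Lemma 3** *Let $A_1,\dots,A_m$ be positive semidefinite matrices of order $r$ with sum $I$. Put $P_t=A_1+\dots+A_t$ and $Q_t=I-P_t$. Assume that $P_l\succeq\lambda I$ and $Q_{m-l}\succeq\lambda I$ for some $l\ge1$ and $\lambda>0$. Given $\varepsilon>0$, call $t$ regular if*

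$$l<t\le m-l,\qquad A_t\preceq\varepsilon P_{t-1},\qquad A_t\preceq\varepsilon Q_t .$$

*Then at most $2l+2r\log(1/\lambda)/\log(1+\varepsilon)$ indices are not regular, and*

$$\sum_{t\ \mathrm{regular}}z_t\le\pi r\sqrt{1+\varepsilon},\qquad\text{where } z_t=\operatorname{tr}\Big(A_t\big(P_{t-1}^{-1}+Q_t^{-1}\big)^{1/2}\Big).\tag{6}$$

**Proof** If $l<t\le m-l$ is not regular, then $\det P_t>(1+\varepsilon)\det P_{t-1}$ or $\det Q_{t-1}>(1+\varepsilon)\det Q_t$. In this range both sequences of determinants are monotone and lie in $[\lambda^r,1]$. This proves the first assertion.

Let $\Theta(x)=2\arcsin\sqrt x$, so that $\Theta'(x)=(x^{-1}+(1-x)^{-1})^{1/2}$. The sequence $\operatorname{tr}\Theta(P_t)$ is nondecreasing and runs from $0$ to $\pi r$. Let $t$ be regular and put $P(s)=P_{t-1}+sA_t$ for $0\le s\le1$. Then $P(s)\preceq(1+\varepsilon)P_{t-1}$ and $I-P(s)\preceq(1+\varepsilon)Q_t$. Since the square root is operator monotone,

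$$z_t\le\sqrt{1+\varepsilon}\,\operatorname{tr}\big(A_t\Theta'(P(s))\big)=\sqrt{1+\varepsilon}\,\frac{d}{ds}\operatorname{tr}\Theta(P(s)).$$

Integration over $s$ and summation over $t$ give (6). □

## 3 Preconditioners obtained by deterministic methods

We first convert (6) into a lower bound for one element of the estimate.

**Lemma 4** *Let $V$ be admissible with $V^TV=I$, and use the notation of Lemma 3 with $A_t=v_tv_t^T$ and $l=k$. Let $t$ and $t+1$ be regular. Then the two largest singular values of the matrix $K_t=[v_a^TW_{t,t+1}v_b]_{a\le t<b}$ satisfy*

$$s_1+s_2\ge\frac4{z_t+z_{t+1}}.$$

*Moreover, $C_V(E)_{t,t+1}=s_1+s_2$ for some symmetric $E$ with singular values $1,1,1,1,0,\dots,0$.*

**Proof** Write $P=P_t$, $Q=Q_t$ and $W=W_{t,t+1}$. The nonzero singular values of $K_t$ are those of $P^{1/2}WQ^{1/2}$. The matrices $P$ and $Q=I-P$ commute. With $B=(PQ)^{1/2}$, $X=B^{1/2}WB^{1/2}$ and $Y=P^{1/4}Q^{-1/4}$, we have

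$$P^{1/2}WQ^{1/2}=YXY^{-1}.$$

The real skew-symmetric matrix $X$ has two eigenvalues of modulus $\|X\|$. Weyl's majorant theorem therefore gives $s_1+s_2\ge2\|X\|$.

Next, $B^{-1}=(P_t^{-1}+Q_t^{-1})^{1/2}$. Since $P_t\succeq P_{t-1}$ and $Q_t\succeq Q_{t+1}$, we have $v_t^TB^{-1}v_t\le z_t$ and $v_{t+1}^TB^{-1}v_{t+1}\le z_{t+1}$. Consequently

$$1=v_t^TWv_{t+1}\le\|X\|\sqrt{z_tz_{t+1}}\le\|X\|\,\frac{z_t+z_{t+1}}2,$$

which proves the inequality.

Let $x_1,y_1$ and $x_2,y_2$ be the two leading pairs of singular vectors of $K_t$. Partition $E$ after index $t$, and give it zero diagonal blocks and the upper block $x_1y_1^T+x_2y_2^T$. The last assertion follows from (5). □

The optimal steps are the following:

$$\delta_i=\sqrt{\sin\varphi_i},\qquad\varphi_i=\alpha(i+p),\qquad p=\lceil\sqrt n\,\rceil,\qquad\alpha=\frac{\pi}{n+2p+1}.\tag{7}$$

The shift $p$ guarantees that

$$\delta_i^{-2}=O(\sqrt n),\qquad \sin\varphi=\big(1+O(n^{-1/2})\big)\delta_i^2\quad\text{for }|\varphi-\varphi_i|\le2k\alpha.\tag{8}$$

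**Theorem 1** *For every fixed $k\ge2$, uniformly over the norms in (Q1),*

$$D(n,k)=(1+o(1))\,\frac{2n}{\pi k}.$$

*This value is attained by directions (1) with steps (7). For equal steps, the least constant in (2) is $n/k+O(1)$.*

**Proof** *Lower bound.* Consider a method satisfying (2). We may assume $D\le n$. Let $V$ contain the directions chosen for $G=I$. The output must be $I$. The matrix $V$ must be admissible, since otherwise a band matrix $I+yy^T\ne I$ would give the same products.

For any symmetric $E$ and small $\eta>0$, the matrix $G=I+\eta(E-C_V(E))$ is positive definite and gives the same products as $I$. The method thus chooses the same directions and returns $I$. By (2),

$$|C_V(E)_{ij}-E_{ij}|\le D\,|||E|||,\qquad|i-j|<k.\tag{9}$$

We now normalize $V^TV=I$. Since $|||E^{ab}|||\le1$, Lemma 2 applies with $M=n$. Fix $\varepsilon>0$. By Lemma 3, all but $O(\log n)$ indices are regular, and some pair of regular indices $t,t+1$ satisfies

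$$z_t+z_{t+1}\le(1+o(1))\,\frac{2\pi k\sqrt{1+\varepsilon}}{n}.$$

The matrix $E$ of Lemma 4 has $|||E|||=1$ and $|E_{t,t+1}|\le1$. Hence (9) gives $D\ge(1-o(1))\,2n/(\pi k\sqrt{1+\varepsilon})$, and $\varepsilon$ is arbitrary.

*Upper bound.* Let $V$ be given by (1). Since $C_V$ reproduces $\mathcal B$, it suffices to prove (9). Let $0<j-i<k$, and let $c,d$ be the residues of $i,j$. Split column $c$ of $V$ as $x_c+y_c$, where $x_c$ is supported on the indices up to $i$ and $y_c$ on the others. Split column $d$ in the same way. The pair $(i,j)$ is the only member of $\mathcal E_i$ with the residues $\{c,d\}$. Thus (4) with $W=e_ce_d^T-e_de_c^T$ yields

$$C_V(E)_{ij}=\frac{x_c^TEy_d-x_d^TEy_c}{\delta_i\delta_j}.\tag{10}$$

The four vectors have disjoint supports. By Ky Fan's dominance theorem, the four largest singular values of $E$ have sum at most $4|||E|||$. Von Neumann's trace inequality then gives

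$$|C_V(E)_{ij}|\le\frac{2\max(\|x_c\|\|y_d\|,\ \|x_d\|\|y_c\|)}{\delta_i\delta_j}\,|||E|||.\tag{11}$$

For steps (7), compare each $\delta_a^2$ with the mean of the sine over an adjacent interval of length $k\alpha$. By (8), up to factors $1+O(n^{-1/2})$,

$$\|x_c\|^2,\|x_d\|^2\le\frac{1-\cos\varphi_i}{k\alpha},\qquad\|y_c\|^2,\|y_d\|^2\le\frac{1+\cos\varphi_i}{k\alpha},\qquad\delta_i\delta_j=\sin\varphi_i.$$

So the coefficient in (11) is at most $2n/(\pi k)+O(\sqrt n)$. On the diagonal,

$$|C_V(E)_{ii}|=|(EV)_{ic}|/\delta_i\le\sqrt n\,\|E\|/\delta_i=O(n^{3/4})\|E\|.\tag{12}$$

As $|E_{ij}|\le\|E\|\le4|||E|||$, this proves the upper bound.

For equal steps, the coefficient in (11) is at most $n/k+O(1)$, and that in (12) is $O(\sqrt n)$. To attain $n/k+O(1)$, take $i=\lfloor n/2\rfloor$ and let $E$ have zero diagonal blocks and the upper block $\hat x_c\hat y_d^T-\hat x_d\hat y_c^T$, where hats denote normalized vectors. □

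We turn to positive definiteness. For admissible $V$, put

$$\Lambda(V)=\max\{\|C_V(E)\|:\ E=E^T,\ \|E\|\le1\}.$$

The positive definite matrices with condition number at most $\kappa$ are the positive multiples of the matrices $I+E$ with $\|E\|\le(\kappa-1)/(\kappa+1)$. Since $C_V(I\pm E)=I\pm C_V(E)$, all their estimates are positive definite if and only if

$$\kappa<\kappa(V):=1+\frac{2}{\Lambda(V)-1}.$$

**Theorem 2** *Let $k=2$. The supremum of $\kappa(V)$ over admissible $V$ is $1+(\pi+o(1))/n$, and directions (1) with steps (7) attain it asymptotically. For equal steps, $\kappa(V)=1+(2+o(1))/n$.*

**Proof** The norm of a symmetric matrix does not exceed its largest absolute row sum. Hence (11) and (12) give $\Lambda\le(2/\pi+o(1))n$ for steps (7), and $\Lambda\le(1+o(1))n$ for equal steps.

For the lower bounds we use the inequality

$$\|C\|\ge\frac2{L+1}\sum_{t=s}^{s+L-1}|C_{t,t+1}|,\tag{13}$$

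valid for symmetric tridiagonal $C$. To prove it, take two sign vectors supported on $s,\dots,s+L$, one making all the off-diagonal terms of the quadratic form nonnegative and the other making them nonpositive, and subtract the two values.

For equal steps, the matrix $E$ at the end of the previous proof has elements $O(1/n)$. By (10), its estimate has co-diagonal elements of modulus $n/2-O(L)$ within distance $L$ of the middle. Taking $L=\lfloor\sqrt n\rfloor$ in (13) gives $\Lambda\ge(1-o(1))n$.

Now let $V$ be any admissible matrix with $V^TV=I$ and $\Lambda(V)\le n$. Fix $L$ and $\varepsilon$, and divide the indices into groups of $L+1$ consecutive ones. By Lemmas 2 and 3, some group $s,\dots,s+L$ consists of regular indices and satisfies

$$\sum_{t=s}^{s+L}z_t\le(1+o(1))\,\frac{2\pi\sqrt{1+\varepsilon}\,(L+1)}{n}.\tag{14}$$

Write $[a,b]=\det(v_a,v_b)$. Let $Z_t$ be the $n\times n$ matrix with the elements $[a,b]$ for $a\le t<b$ and zeros elsewhere, and let $\|\cdot\|_*$ be the nuclear norm. Since $k=2$, we have $v_a^TW_{t,t+1}v_b=[a,b]/[t,t+1]$. Lemmas 1 and 4 therefore give, for $s\le t<s+L$,

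$$C_V(E)_{t,t+1}=\frac{\operatorname{tr}(EZ_t)}{[t,t+1]},\qquad\frac{\|Z_t\|_*}{|[t,t+1]|}\ge\frac4{z_t+z_{t+1}}.$$

The difference $Z_t-Z_{t-1}$ consists of one row and one column. If $t$ is regular, each of them has squared norm at most $\varepsilon\sum_{a<t<b}[a,b]^2\le\varepsilon\|Z_{t-1}\|_*^2$. Thus, throughout the group,

$$\|Z_t-Z_s\|_*\le\theta\|Z_s\|_*,\qquad\theta=(1+2\sqrt\varepsilon)^L-1.$$

We take $\varepsilon$ so small that $\theta<1$. The matrix $E$ given by Lemma 4 for the index $s$ has $\|E\|=1$ and $|\operatorname{tr}(EZ_s)|=\|Z_s\|_*$. Hence $|\operatorname{tr}(EZ_t)|\ge\frac{1-\theta}{1+\theta}\|Z_t\|_*$ in the whole group. By (13), (14) and the Cauchy–Schwarz inequality,

$$\Lambda(V)\ge(1-o(1))\,\frac{1-\theta}{(1+\theta)\sqrt{1+\varepsilon}}\Big(\frac L{L+1}\Big)^2\,\frac{2n}\pi .$$

Letting $n\to\infty$, then $\varepsilon\to0$, and finally $L\to\infty$ completes the proof. □

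**Remark 1** For every fixed admissible pair of directions, some Hessian matrix with condition number $1+(\pi+o(1))/n$ has an estimate that is not positive definite. The structural assumptions in [7, Theorems 9 and 10] therefore cannot be replaced by a bound $\kappa>1$ on the condition number that is independent of $n$, however the directions are fixed.

## 4 Preconditioners obtained by randomized methods

A randomized method can hide its directions, so the argument of Section 3 does not apply. We replace it by Gaussian conditioning, a standard device of information-based complexity [11].

**Lemma 5** *Let $w_{ab}$, $b-a\ge k$, be positive numbers with sum $1$. If a randomized method satisfies (3), then there is an admissible $V$ with $V^TV=I$ such that*

$$\frac12\sum_{b-a\ge k} w_{ab}\|T^{ab}\|_F^2\le R.\tag{15}$$

**Proof** Let $G$ be a random symmetric matrix with density proportional to $\exp(-q_\tau(G)/2)$, where

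$$q_\tau(G)=\tau^{-2}\|\Pi G\|_F^2+\sum_{b-a\ge k}G_{ab}^2/w_{ab}.$$

Then $\mathsf E\|G-\Pi G\|_F^2=2$. Extend the method arbitrarily to all symmetric inputs and apply it to $G+\sigma I$. Subtract $\sigma I$ from the output and project the result onto the Frobenius ball of radius $\sigma$ in $\mathcal B$. If $\|G\|_F<\sigma$, the input is positive definite and the projection does not increase the error. Otherwise the error is at most $2\|G\|_F$. So $\Pi G$ is estimated with mean square error at most $2R+o(1)$ as $\sigma\to\infty$.

We may assume that the directions are orthonormal, since orthogonalizing them and replacing dependent ones loses no information. Condition on the internal randomness of the method and then on the products, one at a time. Each direction is determined by the earlier data. Hence the conditional density of $G$ is proportional to the original density restricted to the affine space of matrices consistent with the data.

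The deviation $\Delta$ of $G$ from its conditional mean therefore has density proportional to $\exp(-q_\tau(\Delta)/2)$ on

$$\mathcal K_V=\{\Delta=\Delta^T:\ \Delta V=0\}.$$

Let $f_\tau(V)$ be the mean of $\|\Pi\Delta\|_F^2$ for this density. No estimate has conditional mean square error below $f_\tau(V)$. The function $f_\tau$ is continuous on the compact set $V^TV=I$, and it is nondecreasing in $\tau$. The sets $\{V:f_\tau(V)\le2R\}$ are thus nonempty, compact and nested, so they have a common point $V$.

This $V$ is admissible, because a nonzero band matrix in $\mathcal K_V$ would give $f_\tau(V)\ge\tau^2$. The off-band elements are then coordinates on $\mathcal K_V$, and $\Pi\Delta=-\sum\Delta_{ab}T^{ab}$. As $\tau\to\infty$, their covariance matrix tends to $\mathrm{diag}(w_{ab})$, which gives (15). □

The unfavourable Hessian matrices turn out to couple variables at distance about $n/2$.

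**Theorem 3** *For every fixed $k\ge2$,*

$$R(n,k)\ge\big(4^{-1/k}-o(1)\big)\frac{2n}{\pi k}.$$

**Proof** Put $L=\lfloor\sqrt n\rfloor$ and $m=\lfloor n/(2L)\rfloor$. Let $I_1,\dots,I_{2m}$ be consecutive blocks of $L$ indices. Fix $0<\varepsilon<1$. Distribute the weight $1-\varepsilon$ uniformly over $\bigcup_{a=1}^m I_a\times I_{a+m}$, and the weight $\varepsilon$ uniformly over all off-band pairs.

We may assume $R\le n$. Take $V$ from Lemma 5. Then all matrices $T^{xy}$ have $\|T^{xy}\|_F^2\le n^3/\varepsilon$, so Lemma 2 gives the lower bound $\lambda I$ with $\lambda=\varepsilon/(kn^4)$. Define

$$S_t=\sum_{i\in I_t}v_iv_i^T,\qquad\mu_t=(\det S_t)^{1/k}\in[\lambda,1],\qquad p_a=\mu_a\mu_{a+m}.$$

*Step 1: the error in one block.* We claim that, uniformly for $1\le a\le m$ and $a<t<a+m$,

$$\sum_{x\in I_a}\sum_{y\in I_{a+m}}\ \sum_{i,j\in I_t,\ i<j}(T^{xy}_{ij})^2\ge(1-o(1))\,4^{-1/k}\,\frac{2L^3}{k}\,\frac{p_a}{\mu_t^2}.\tag{16}$$

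Write $S_a=ZZ^T$ and $S_{a+m}=Z\,\mathrm{diag}(d_1^2,\dots,d_k^2)Z^T$ with $d_c>0$. Put $B=Z\,\mathrm{diag}(d_1,\dots,d_k)Z^T$. Then $(\det B)^{2/k}=p_a$ and $\lambda^{3/2}I\preceq B\preceq\lambda^{-1/2}I$. By (5), the skew-symmetry of $Z^TW_{ij}Z$, and the inequality $d_c^2+d_{c'}^2\ge2d_cd_{c'}$,

$$\sum_{x,y}(T^{xy}_{ij})^2=\|S_a^{1/2}W_{ij}S_{a+m}^{1/2}\|_F^2\ge\|X_{ij}\|_F^2,\qquad X_{ij}=B^{1/2}W_{ij}B^{1/2}.$$

Let $u_i=B^{-1/2}v_i$. Let $\Gamma_h(i)$ be the Gram determinant of $u_i,\dots,u_{i+h-1}$, with $\Gamma_0=1$. For $j=i+h$, $1\le h<k$, project $u_i$ and $u_j$ onto the orthogonal complement of $u_{i+1},\dots,u_{j-1}$, and call the projections $u'$ and $u''$. Lemma 1 gives $u'^TX_{ij}u''=1$. The Gram determinant of $u',u''$ is $\Gamma_{h+1}(i)/\Gamma_{h-1}(i+1)$. The Cauchy–Schwarz inequality for $X_{ij}$ and $u'u''^T-u''u'^T$ thus yields

$$\|X_{i,i+h}\|_F^2\ge2\,\frac{\Gamma_{h-1}(i+1)}{\Gamma_{h+1}(i)}.$$

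Let $\gamma_h$ be the mean of $\log\Gamma_h(i)$ over the first $L'=L-k+1$ indices of $I_t$. By Lemma 2 and the bounds on $B$, these logarithms are $O(\log n)$ for $h\le k$. Shifting the range of $i$ by one therefore changes the mean by $o(1)$. By the arithmetic-geometric mean inequality, the left-hand side of (16) is at least

$$(2-o(1))\,L\sum_{h=1}^{k-1}e^{\zeta_h},\qquad \zeta_h=\gamma_{h-1}-\gamma_{h+1}.$$

Since $\Gamma_{k-1}(i)\le\Gamma_1(i)\Gamma_{k-2}(i+1)$, we have

$$\sum_{h=1}^{k-1}\zeta_h+\zeta_{k-1}=\gamma_1+\gamma_{k-2}-\gamma_{k-1}-2\gamma_k\ge-2\gamma_k-o(1).$$

Split $e^{\zeta_{k-1}}$ into two halves and apply the arithmetic-geometric mean inequality to the resulting $k$ terms. This gives

$$\sum_{h=1}^{k-1}e^{\zeta_h}\ge(1-o(1))\,k\,4^{-1/k}e^{-2\gamma_k/k}.$$

Finally, $\Gamma_k(i)=\det\big(\sum_{s=i}^{i+k-1}v_sv_s^T\big)/\det B$, and each index of $I_t$ occurs in at most $k$ of these sums. The concavity of $\log\det$ gives $e^{\gamma_k/k}\le k\mu_t/(L'\sqrt{p_a})$. This proves (16).

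*Step 2: summation over the blocks.* By (15) and (16),

$$R\ge(1-\varepsilon)(1-o(1))\,4^{-1/k}\,\frac{2L}{km}\,\Sigma,\tag{17}$$

where

$$\Sigma=\sum_{a=1}^m\sum_{t=a+1}^{a+m-1}\frac{p_a}{\mu_t^2}=\sum_{t=1}^m\Big(\frac{\sum_{a<t}p_a}{\mu_t^2}+\frac{\sum_{a>t}p_a}{\mu_{t+m}^2}\Big).$$

Apply Lemma 3 with $r=l=1$ to the numbers $A_t=p_t/\sum_ap_a\ge\lambda^2/m$. All but $O(\log n)=o(m)$ indices are regular, and regular indices have $A_t\le\varepsilon$. Using $\mu_t\mu_{t+m}=p_t$ and then (6), we obtain

$$\Sigma\ge2\sum_{t=1}^m\frac{\sqrt{P_{t-1}Q_t}}{A_t}\ge2\sum_{t\ \mathrm{regular}}\frac{\sqrt{1-A_t}}{z_t}\ge(1-o(1))\sqrt{\frac{1-\varepsilon}{1+\varepsilon}}\;\frac{2m^2}\pi .$$

Substitute this into (17). Since $2Lm=(1-o(1))n$ and $\varepsilon$ is arbitrary, the theorem follows. □

The construction that meets this bound for $k=2$ uses steps (7) again. It adds random signs and a slow random rotation of the rows.

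**Algorithm 1** *Randomized band estimate from $k$ gradient differences*

1. Put $\beta=n^{-1/2}$. Draw $\theta$ uniformly from $[2\pi/k-\beta,\,2\pi/k+\beta]$, and draw independent uniform signs $\xi_1,\dots,\xi_n$.
2. Let $\mathcal N=\{c-(k+1)/2:\ 1\le c\le k\}$. Form $u_i\in R^k$ from the coordinates $\sqrt{2/k}\cos(i\nu\theta)$ and $\sqrt{2/k}\sin(i\nu\theta)$ for all positive $\nu\in\mathcal N$. If $k$ is odd, add the coordinate $1/\sqrt k$.
3. Put $v_i=\xi_i\delta_iu_i$ with $\delta_i$ from (7). Compute $GV$ and return $C_V(G)$.

**Theorem 4** *For every fixed $k\ge2$ and large $n$, Algorithm 1 satisfies (3) with*

$$R=\Big(1-\frac1k\Big)\frac{2n}{\pi k}+O(\sqrt n).$$

**Proof** We have

$$u_i^Tu_j=\frac1k\sum_{\nu\in\mathcal N}\cos(\nu(j-i)\theta).\tag{18}$$

In particular $\|u_i\|=1$. For $\theta=2\pi/k$, the product is $\pm1$ if $i\equiv j\pmod k$ and zero otherwise. For the actual $\theta$ and $|i-j|\le2k$, it differs from these values by $O(\beta)$. So the matrix $U$ with rows $u_i^T$ is admissible for large $n$.

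Let $H=\mathrm{diag}(\xi_i\delta_i)$. Then $C_V(G)=H^{-1}C_U(HGH)H^{-1}$. The products $\xi_a\xi_b$, $a<b$, are orthonormal random variables. Consequently

$$\mathsf E\|C-\Pi G\|_F^2=\sum_{b-a\ge k}2G_{ab}^2\,\mathsf EJ_{ab},\qquad J_{ab}=\frac{\delta_a^2\delta_b^2}2\sum_{i,j}\frac{C_U(E^{ab})_{ij}^2}{\delta_i^2\delta_j^2},\tag{19}$$

and it suffices to bound $\mathsf EJ_{ab}$.

Write $T=C_U(E^{ab})$, $h=b-a$ and $\omega=u_a\wedge u_b$, so that $\|\omega\|^2=1-(u_a^Tu_b)^2$. For $a\le t<b$, identity (4) gives

$$\omega=\sum_{(i,j)\in\mathcal E_t}T_{ij}\,u_i\wedge u_j .$$

Different members of $\mathcal E_t$ have different unordered pairs of residues. The Gram matrix of these exterior products is therefore $I+O(\beta)$, and $T_{ij}=\langle\omega,u_i\wedge u_j\rangle+O(\beta)$ for $a\le i<j\le b$, $j-i<k$.

Among the pairs with $t\le i<t+k$ and $0<j-i<k$, each unordered pair of residues occurs at most twice. The corresponding Gram matrix has norm at most $2+O(\beta)$, and hence

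$$\sum_{i=t}^{t+k-1}\sum_{j>i}T_{ij}^2\le2\|\omega\|^2+O(\beta).$$

Multiplying row $i$ of $TU=E^{ab}U$ by $u_i$ gives $T_{ii}=O(\beta)$ for $a<i<b$, and $T_{aa},T_{bb}=O(1)$.

Now divide $a,\dots,b-1$ into groups of $k$ indices and use (8). The two extreme diagonal elements and the last incomplete group contribute $O(\delta_a^2/\delta_b^2+\delta_b^2/\delta_a^2)=O(\sqrt n)$ to $J_{ab}$. Thus

$$J_{ab}\le\Big(\frac2k\|\omega\|^2+O(\beta)\Big)\sum_{t=a}^{b-1}\frac{\delta_a^2\delta_b^2}{\delta_t^2\delta_{t+1}^2}+O(\sqrt n).$$

Since $\cot\varphi_t-\cot\varphi_{t+1}=\sin\alpha/(\delta_t^2\delta_{t+1}^2)$, the sum equals $\sin(h\alpha)/\sin\alpha$. This is at most $\min(h,1/\sin\alpha)$.

By (18), $(u_a^Tu_b)^2=k^{-2}\sum_{\nu,\nu'}\cos((\nu-\nu')h\theta)$. Every term with $\nu\ne\nu'$ has a mean of modulus at most $1/(\beta h)$, so $\mathsf E\|\omega\|^2\le1-1/k+1/(\beta h)$. Therefore

$$\mathsf EJ_{ab}\le\frac2k\Big(1-\frac1k\Big)\frac1{\sin\alpha}+O(\sqrt n),$$

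and $1/\sin\alpha=n/\pi+O(\sqrt n)$. □

**Corollary 1** *In the tridiagonal case,*

$$R(n,2)=(1+o(1))\,\frac n{2\pi}.$$

*For every fixed $k\ge3$ and large $n$, the constant of Algorithm 1 is at most $1.062\,R(n,k)$.*

**Proof** The quotient of the leading terms in Theorems 4 and 3 is $(1-1/k)4^{1/k}$, which equals $1$ for $k=2$. The maximum of $(1-x)4^x$ over real $x$ is $4/(e\log4)<1.062$. □

**Remark 2** Formula (19) also applies to directions (1) with equal steps and random signs. If $a\not\equiv b\pmod k$, then by (10) the matrix $T^{ab}$ has $2(b-a)/k+O(1)$ nonzero elements above the diagonal, all equal to $\pm1$, and a zero diagonal. If $a\equiv b$, it has only two nonzero elements, both of modulus one. The least constant in (3) for this method is therefore $2n/k+O(1)$.

## 5 Implementation notes and comparison of the constants

Steps (7), multiplied by a common small number, can be used in the recurrences of [7] without any other change. Algorithm 1 also determines $C$ row by row, solving one system of order at most $k$ per row. Neither construction is adaptive.

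The table lists the leading terms. In the last two rows, the equal steps carry random signs.

| Quantity | Equal steps | Best possible |
|---|---|---|
| Constant in (2), any fixed $k\ge2$ | $n/k$ | $2n/(\pi k)$ |
| $\kappa(V)-1$, tridiagonal case | $2/n$ | $\pi/n$ |
| Constant in (3), tridiagonal case | $n$ | $n/(2\pi)$ |
| Constant in (3), pentadiagonal case | $2n/3$ | between $0.1336\,n$ and $0.1415\,n$ |

These are worst-case results for exact products. They do not account for rounding errors, and we report no numerical experiments. The exact leading constant of $R(n,k)$ for $k\ge3$ remains open, as does the analogue of Theorem 2 for wider bands.

## References

[1] Amsel N., Chen T., Duman Keles F., Halikias D., Musco C., Musco C.: Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

[2] Bhatia R.: *Matrix Analysis*. Springer, New York, 1997.

[3] Chan T.F., Mathew T.P.: The interface probing technique in domain decomposition. SIAM J. on Matrix Analysis and Applications **13** (1992), 212-238.

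[4] Coleman T.F., Cai J.-Y.: The cyclic coloring problem and estimation of sparse Hessian matrices. SIAM J. on Algebraic and Discrete Methods **7** (1986), 221-235.

[5] Coleman T.F., Moré J.J.: Estimation of sparse Hessian matrices and graph coloring problems. Mathematical Programming **28** (1984), 243-270.

[6] Halikias D., Townsend A.: Structured matrix recovery from matrix-vector products. arXiv:2212.09841, 2022.

[7] Lukšan L., Matonoha C., Vlček J.: Band preconditioners for the matrix-free truncated Newton method. Report V-1079, Institute of Computer Science AS CR, Prague, 2010.

[8] Lukšan L., Vlček J.: Efficient tridiagonal preconditioner for the matrix-free truncated Newton method. Applied Mathematics and Computation **235** (2014), 394-407.

[9] Musco C., Ramesh I.: Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

[10] Powell M.J.D., Toint P.L.: On the estimation of sparse Hessian matrices. SIAM J. on Numerical Analysis **16** (1979), 1060-1074.

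[11] Traub J.F., Wasilkowski G.W., Woźniakowski H.: *Information-Based Complexity*. Academic Press, New York, 1988.
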